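\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\rev}{\mathrm{Rev}}
\newcommand{\core}{\mathrm{Core}}
\newcommand{\tail}{\mathrm{Tail}}
\newcommand{\thr}{\mathrm{Thr}}
\newcommand{\vcg}{\mathrm{VCG}}
\newcommand{\med}{\mathrm{Med}}
\newcommand{\fee}{\mathrm{Fee}}
\newcommand{\post}{\mathrm{Post}}
\newcommand{\unif}{\mathrm{Unif}}
\newcommand{\hid}{\mathrm{Hid}}

\title{Learning Multi-item Auctions at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of learning an approximately revenue-optimal auction for $n$ subadditive bidders and $m$ independent items with single-item values in $[0,H]$. To obtain revenue $\Omega(\opt)-\epsilon H$ with probability $1-\delta$, it is necessary and sufficient to have $\Theta((nm+\log\frac1\delta)/\epsilon)$ samples. The earlier bound of Cai and Daskalakis was $\tilde O(n^2m^3/\epsilon^2)$, for the smaller class of XOS bidders. More generally, for every number $N\ge1$ of samples and every $\epsilon>0$, the best approximation ratio attainable with additive loss $\epsilon H$ is
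\[
\Theta\Big(\log\Big(2+\frac{nm}{\epsilon\cdot\max\{N,n,m\}}\Big)\Big).
\]
Our mechanisms are dominant strategy truthful. The lower bounds hold against Bayesian truthful mechanisms, already for additive or unit-demand bidders.

We also determine the best ratio in the max-min model, where only approximate single-item marginals are known, and the sample complexity for unbounded values with a bounded moment. For XOS bidders and constant $\delta$, the optimal sample bound is attained in polynomial time by sequential posted price mechanisms with entry fees.
\end{abstract}

\section{Introduction}

A seller who wants high revenue has to know something about her bidders. With one item and known independent value distributions, Myerson's auction is optimal~\cite{Myerson}. With several items there is no comparable description of the optimum. When values are independent across items, however, simple mechanisms earn a constant fraction of it for unit-demand~\cite{CHMS}, additive~\cite{BILW,Yao,CDW} and XOS bidders~\cite{CZ}. For subadditive bidders, posted prices with entry fees lose a factor $O(\log\log m)$~\cite{DKL}, and non-truthful simultaneous auctions lose a constant factor in equilibrium~\cite{CCW}.

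These results take the distributions as given. How much data do they really need? For a single item the answer is known up to logarithmic factors~\cite{CR,GHZ}. For several items, following~\cite{MR,GK}, Cai and Daskalakis~\cite{CD} showed that $\tilde O(n^2m^3/\epsilon^2)$ samples yield revenue $\Omega(\opt)-\epsilon H$ from XOS bidders with single-item values in $[0,H]$. For subadditive bidders they required identical distributions and obtained the ratio $O(\max\{m,n\}/n)$.

Later work went in two directions. One learns mechanisms with revenue $\opt-\epsilon H$~\cite{GW,BCD,GHTZ}. It concerns valuations with one real parameter per item, its sample bounds are at least quadratic in $1/\epsilon$, and with several bidders its mechanisms are only approximately truthful. The other concerns running time. Cai, Oikonomou and Zhao~\cite{COZ} compute a constant approximation in polynomial time, from samples for constrained additive bidders, and from explicit distributions and a strengthened demand oracle for XOS bidders. Neither direction identifies the amount of data needed for a constant approximation. For welfare, by comparison, one sample is enough even online~\cite{ChD}.

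\paragraph{Our results.} We give matching upper and lower bounds for asymmetric bidders who are subadditive over independent items.
\begin{itemize}
\item Revenue $\Omega(\opt)-\epsilon H$ with probability $1-\delta$ takes $\Theta((nm+\log\frac1\delta)/\epsilon)$ samples (Theorem~\ref{thm:samples}). No logarithmic factor is hidden.
\item With any $N\ge1$ samples, the best ratio at additive loss $\epsilon H$ is $\Theta(\log(2+\Delta/\epsilon))$, where $\Delta=nm/\max\{N,n,m\}$ (Theorem~\ref{thm:ratio}). The answer is the same for additive and for unit-demand bidders, so general subadditive valuations are statistically no harder than these.
\item Boundedness can be dropped. The additive loss is then the revenue hidden in the top $1/N$ quantile of the marginals (Theorem~\ref{thm:unbounded}). With bounded $s$-th moments, the sample complexity is $\Theta((nm/\epsilon)^{s/(s-1)})$.
\item For XOS bidders, $O(nm/\epsilon)$ samples suffice at constant confidence to learn, in polynomial time and with standard oracles, mechanisms of the two posted price formats used in~\cite{CD} (Theorem~\ref{thm:xos}).
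\end{itemize}
A constant factor is the right target in this generality: ratio $1.1$ requires exponentially many samples even for one XOS bidder (Proposition~\ref{prop:exp}). We have not optimized our constants. For general subadditive bidders our mechanism runs VCG, so we make no claim about its running time. We also do not revisit the purely multiplicative guarantees of~\cite{GK,CD} for regular distributions.

\paragraph{Learning without Samples.} In the max-min model of~\cite{CD}, the seller is handed a distribution whose single-item marginals are within Kolmogorov distance $\xi$ of the true ones. One mechanism must work for every truth consistent with this information. For constrained additive bidders and $\xi=O(1/(nm))$, \cite{CD} obtains revenue $\Omega(\opt)-O(\xi nm^2H)$. We reduce the loss to $O(\xi nmH)$, allow $\xi$ up to order $1/\max\{n,m\}$, and show that this loss is optimal. For two or more identically distributed subadditive bidders, we improve the ratio from $O(\max\{m,n\}/n)$ to a constant. For asymmetric XOS or subadditive bidders, which the max-min results of~\cite{CD} do not cover, the best ratio is $\Theta(\log m)$ even when $\xi=0$. See Theorem~\ref{thm:maxmin}.

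\paragraph{Roadmap and Technical Ideas.} We do not prove uniform convergence over a class of mechanisms. Instead, Section~\ref{sec:bound} bounds $\opt$ by quantities that can be learned separately. The bound is a core-tail decomposition in the tradition of~\cite{LY,BILW,RW,CDW,CZ}. In~\cite{CZ} the thresholds between core and tail depend on the allocation rule being analyzed, and the learner of~\cite{CD} searches an exponentially large net of prices. Our thresholds have the form $a_i+b_j$. They are the dual variables of a fractional matching problem that involves only the single-item marginals.

The core is covered by VCG with entry fees, the format that Yao~\cite{Yao} used for additive bidders, with fees set from one sample as in Goldner and Karlin~\cite{GK}. A bidder's VCG utility need not be subadditive. We therefore apply Talagrand's inequality to her value minus \emph{twice} her payment.

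Section~\ref{sec:prices} shows that $O(\max\{n,m\})$ samples give usable thresholds. Once these are fixed, the tail splits into $nm$ separate pricing problems, each with one bidder and one item. There it is enough to know sale probabilities up to a factor of two and an additive $O(1/N)$, which explains the rate $nm/N$. Sections~\ref{sec:subadditive} and~\ref{sec:xos} assemble the learners, and Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}

Bidder $i\in[n]$ has type $t_i=(t_{ij})_{j\in[m]}$. The $nm$ coordinates $t_{ij}\sim D_{ij}$ are independent and lie in arbitrary standard Borel spaces. Write $D_i=\times_jD_{ij}$ and $D=\times_iD_i$. The value of $i$ for a set $S$ is $v_i(t_i,S)$, where $v_i$ is a known measurable function.

\begin{definition}[\cite{RW}]
Bidder $i$ is \textbf{subadditive over independent items} if every $v_i(t_i,\cdot)$ is monotone and subadditive with $v_i(t_i,\emptyset)=0$, and $v_i(t_i,S)$ depends only on $(t_{ij})_{j\in S}$.
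\end{definition}

We assume this throughout. Let $V_{ij}=v_i(t_i,\{j\})$ and $G_{ij}(x)=\Pr[V_{ij}\ge x]$. A bidder is \emph{XOS} if $t_{ij}$ is a nonnegative vector and $v_i(t_i,S)=\max_k\sum_{j\in S}t_{ij}^{(k)}$. The entries of a maximizing clause $k$ are the \emph{supporting prices} of $S$. A bidder is \emph{scalar} if $t_{ij}=V_{ij}$ and $v_i$ is nondecreasing in each $t_{ij}$. Both classes contain the \emph{constrained additive} bidders, with $v_i(t_i,S)=\max_{R\subseteq S,R\in\mathcal I_i}\sum_{j\in R}t_{ij}$ for a downward closed family $\mathcal I_i$. These include additive and unit-demand bidders.

$\opt$ is the supremum of the revenue of Bayesian incentive compatible (BIC), interim individually rational mechanisms. The letter $C$ denotes absolute constants that may differ between occurrences, and $\log$ is base two. ``Median'' means the smallest median. We view the pairs $(i,j)$ as a matrix, and a \emph{line} is one of its rows or columns.

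\paragraph{Distribution Access Models.} In both models $V_{ij}\in[0,H]$. This assumption is not used in Section~\ref{sec:bound} and is dropped in Section~\ref{sec:unbounded}.
\begin{itemize}
\item \textbf{Sample access.} The learner receives $N$ independent type profiles from $D$.
\item \textbf{Direct access to approximate distributions.} The learner receives a product distribution $\hat D$ whose single-item values lie in $[0,H]$ and have tails $\hat G_{ij}$ with $\sup_x|\hat G_{ij}(x)-G_{ij}(x)|\le\xi$.
\end{itemize}
A learner must almost surely output a mechanism that is BIC and interim individually rational for $D$. It has \textbf{guarantee $(\alpha,\epsilon)$}, where $\alpha\ge1$, if on every instance its expected revenue is at least $\opt/\alpha-\epsilon H$.

\paragraph{Mechanisms.} Our learners output lotteries over the following deterministic mechanisms. Each is dominant strategy truthful and ex post individually rational, because each bidder receives her favorite option from a menu that she cannot influence. Indifferent bidders buy.

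In a \emph{rationed sequential posted price mechanism} (RSPM), bidders are visited in order, and $i$ may buy at most one remaining item $j$, at price $P_{ij}$. In an \emph{anonymous sequential posted price mechanism with entry fees} (ASPE), bidder $i$ sees the remaining set $S$. If she pays a fee $f_i(S)$, she may buy any subset of $S$ at item prices $p_j$. Both formats are from~\cite{CZ}.

In \emph{VCG}, let $W_{-i}(S)$ be the maximum welfare of the bidders other than $i$ from the set $S$. Bidder $i$ faces the monotone bundle prices $p_i(T)=W_{-i}([m])-W_{-i}([m]\setminus T)$. Her bundle $T_i^*$ in a welfare-maximizing allocation attains her utility
\[
u_i(t_i,t_{-i})=\max_T\,[v_i(t_i,T)-p_i(T)].
\]
In \emph{VCG with entry fees} $f_i(t_{-i})\ge0$, she receives $T_i^*$ and pays $p_i(T_i^*)+f_i$ if $u_i\ge f_i$. Otherwise she receives and pays nothing, and $T_i^*$ is not reallocated. We write $\vcg$ for the revenue of plain VCG and $\fee$ for the expected fees collected. Let $\mu_i(t_{-i})$ be the median of $u_i$ over $t_i\sim D_i$, and let $\med=\sum_i\E[\mu_i(t_{-i})]$.

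\section{Summary of Our Results}

Tables~\ref{tab:samples} and~\ref{tab:maxmin} compare our bounds with the earlier ones.

\begin{table}[h]
\centering
\begin{tabular}{c||c|c||c|c}
\hline\hline
Valuations & Earlier ratio & Earlier samples & Our ratio & Our samples\\\hline
unit-demand~\cite{MR} & $O(1)$ & $\tilde O(nm^2/\epsilon^2)$ & $O(1)$ & $\Theta(nm/\epsilon)$\\
additive~\cite{CD} & $O(1)$ & $\tilde O(nm^2/\epsilon^2)$ & $O(1)$ & $\Theta(nm/\epsilon)$\\
XOS~\cite{CD} & $O(1)$ & $\tilde O(n^2m^3/\epsilon^2)$ & $O(1)$ & $\Theta(nm/\epsilon)$\\
i.i.d.\ subadditive~\cite{CD} & $O(1+m/n)$ & $\tilde O(nm^2/\epsilon^2)$ & $O(1)$ & $O(nm/\epsilon)$\\
subadditive & -- & -- & $O(1)$ & $\Theta(nm/\epsilon)$\\\hline
\end{tabular}
\caption{Sample access, with additive loss $\epsilon H$ and constant confidence.}
\label{tab:samples}
\end{table}

\begin{table}[h]
\centering
\begin{tabular}{c||c|c||c|c}
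\hline\hline
Valuations & Ratio in~\cite{CD} & Loss in~\cite{CD} & Our ratio & Our loss\\\hline
constrained additive & $O(1)$ & $O(\xi nm^2H)$ & $O(1)$ & $\Theta(\xi nmH)$\\
scalar subadditive & -- & -- & $O(1)$ & $\Theta(\xi nmH)$\\
i.i.d.\ subadditive, $n\ge2$ & $O(1+m/n)$ & $O(\xi nmH)$ & $O(1)$ & $O(\xi nmH)$\\
XOS, subadditive & -- & -- & $O(\log 2m)$ & $O(\xi nH)$\\\hline
\end{tabular}
\caption{Max-min learning. The ratio in the last row is necessary even at $\xi=0$.}
\label{tab:maxmin}
\end{table}

\section{An Upper Bound on the Optimal Revenue}\label{sec:bound}

Given nonnegative numbers $a_i$ and $b_j$, set $\theta_{ij}=a_i+b_j$. Item $j$ is \emph{high} for $i$ if $V_{ij}>\theta_{ij}$ and \emph{low} otherwise. Let $L_i=L_i(t_i)$ be the set of her low items, and write $b(T)=\sum_{j\in T}b_j$.

\begin{definition}
The thresholds $(a,b)$ are \textbf{admissible} if the probabilities $\Pr[V_{ij}>\theta_{ij}]$ sum to at most $1/2$ on every line. With $r_{ij}=\sup_{z>\theta_{ij}}zG_{ij}(z)$, define
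\[
\thr=\sum_ia_i+\sum_jb_j,\qquad \tail=\sum_{i,j}r_{ij},\qquad
\core=\E\Big[\max_{S_1,\dots,S_n\text{ disjoint}}\sum_iv_i(t_i,S_i\cap L_i)\Big].
\]
\end{definition}

\begin{theorem}\label{thm:bound}
For all admissible thresholds,
\[
\opt\le3\,\tail+2\,\core\qquad\text{and}\qquad\core\le8(\vcg+\med+\thr).
\]
In particular,
\begin{equation}\label{eq:main}
\opt\le16(\vcg+\med+\thr+\tail).
\end{equation}
The same holds with $\med$ replaced by $\sum_i\E\min\{\mu_i(t_{-i}),ma_i\}$.
\end{theorem}

\subsection{Separating the Tail}

We start with a bound for approximately truthful single-item menus. It is a form of the price discounting argument attributed to Nisan~\cite{BBHM}, which is used for a similar purpose in~\cite{RW}. It will also drive our lower bounds.

\begin{lemma}\label{lem:menu}
Let $X\ge0$, $\pi\in[0,1]$, $w\ge0$ and $p$ be random variables, and let $\Omega$ be an event. Suppose that for all $\omega,\omega'\in\Omega$,
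\[
\pi(\omega)X(\omega)-p(\omega)+w(\omega)\ge\max\{0,\ \pi(\omega')X(\omega)-p(\omega')\}.
\]
Then $\E[p^+\ind_\Omega]\le2\E[w\ind_\Omega]+2\sup_{z\ge0}z\Pr[\Omega,\,X\ge z]$.
\end{lemma}
\begin{proof}
For $x\ge0$, let $u(x)$ be the supremum of $0$ and of $\pi(\omega')x-p(\omega')$ over $\omega'\in\Omega$ with $p(\omega')\ge0$. This function is convex, nondecreasing and $1$-Lipschitz, with $u(0)=0$. Hence $u(x)=\int(x-z)^+d\nu(z)$ for a measure $\nu$ on $[0,\infty)$ of mass at most one.

At a point of $\Omega$ with $p\ge0$ we have $u(2X)\ge2\pi X-p$ and $u(X)\le\pi X-p+w$. Thus
\[
p^+\le2w+u(2X)-2u(X).
\]
By convexity this also holds where $p<0$. Finally, $(2x-z)^+-2(x-z)^+\le z\ind[x\ge z/2]$. Integrate over $\nu$ and take expectations on $\Omega$.
\end{proof}

\begin{proof}[Proof of the first inequality of Theorem~\ref{thm:bound}]
Letting $z\downarrow\theta_{ij}$ in the definition of $r_{ij}$ shows that
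\begin{equation}\label{eq:r}
z\Pr[V_{ij}>\theta_{ij},\,V_{ij}\ge z]\le r_{ij}\qquad\text{for all }z\ge0.
\end{equation}
Fix a BIC mechanism and a bidder $i$. Let $\sigma(t_i)$ be her interim lottery over bundles and $p(t_i)$ her interim payment. If she has a high item, call the most valuable one her \emph{top} item, breaking ties by index. Let
\[
w(t_i)=\E_{S\sim\sigma(t_i)}[v_i(t_i,S\cap L_i)]+\sum_{k\text{ high, not top}}V_{ik}.
\]
If she has no high item, individual rationality gives $p\le w$.

Let $\Omega_j$ be the event that $j$ is the top item, and let $\pi(t_i)=\Pr_{S\sim\sigma(t_i)}[j\in S]$. By subadditivity, a type $t_i\in\Omega_j$ values her own lottery at most $\pi(t_i)V_{ij}+w(t_i)$. By monotonicity, she values the lottery of $t_i'$ at least $\pi(t_i')V_{ij}$. So Lemma~\ref{lem:menu} applies on $\Omega_j$ with $X=V_{ij}$. Summing over $j$ and using~\eqref{eq:r} gives $\E p\le2\E w+2\sum_jr_{ij}$.

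By independence across items and~\eqref{eq:r},
\[
\E\sum_{k\text{ high, not top}}V_{ik}\le\sum_k\E\Big[\ind[k\text{ high}]\sum_{j\ne k}V_{ik}\Pr[j\text{ high},\,V_{ij}\ge V_{ik}\mid V_{ik}]\Big]\le\frac12\sum_jr_{ij}.
\]
The expectations of the first terms of $w$, summed over the bidders, total at most $\core$. The claim follows.
\end{proof}

\subsection{Covering the Core}

We use Talagrand's two-point inequality~\cite[Theorem 3.1.1 with $q=2$]{Tal}. Let $t$ have independent coordinates, let $A$ be a measurable set, and put
\[
d(t)=\min_{y,y'\in A}\big|\{j:t_j\notin\{y_j,y_j'\}\}\big|.
\]
Then $\E[2^{d(t)}]\le\Pr[A]^{-2}$, with outer expectation if necessary.

\begin{lemma}\label{lem:conc}
Fix a bidder $i$, any thresholds, and a monotone $p:2^{[m]}\to[0,\infty]$ with $p(\emptyset)=0$. Let $\mu$ be the median of $u(t_i)=\max_T[v_i(t_i,T)-p(T)]$. Then
\[
\E\max_{T\subseteq L_i}\big[v_i(t_i,T)-2p(T)-b(T)\big]\le2\min\{\mu,ma_i\}+2a_i .
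\]
\end{lemma}
\begin{proof}
Take $A=\{u\le\mu\}$. Then $\E[2^d]\le4$, so $\E d\le2$. Given $t_i$, let $y,y'\in A$ attain $d(t_i)$. Split any $T\subseteq L_i$ into a part $T'$ on which $t_i$ agrees with $y$, a part $T''$ on which it agrees with $y'$, and at most $d(t_i)$ other items.

We have $v_i(t_i,T')=v_i(y,T')\le\mu+p(T')\le\mu+p(T)$, and likewise for $T''$. Each other item $j$ is low, so it is worth at most $a_i+b_j$. By subadditivity,
\[
v_i(t_i,T)\le2\mu+2p(T)+b(T)+a_id(t_i).
\]
This gives the bound $2\mu+2a_i$. The bound $ma_i$ follows from $v_i(t_i,T)\le a_i|T|+b(T)$.
\end{proof}

Lemma~\ref{lem:conc} controls the value of the low items that VCG allocates. But VCG maximizes the untruncated welfare, which high items may dominate. We show next that it still allocates a constant fraction of the core.

\begin{lemma}\label{lem:clean}
For admissible thresholds, $\core\le4\,\E\sum_iv_i(t_i,T_i^*\cap L_i)$.
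\end{lemma}
\begin{proof}
Generate $t$ as follows. Draw each $t'_{ij}$ from $D_{ij}$ conditioned on being low. Independently, mark each pair $(i,j)$ with probability $\Pr[V_{ij}>\theta_{ij}]$. On unmarked pairs set $t_{ij}=t'_{ij}$. On marked pairs draw $t_{ij}$ conditioned on being high.

Let $(O_i)$ be a welfare-maximizing allocation for $t'$. Since $v_i(t_i,S\cap L_i)\le v_i(t_i',S)$ for every $S$, we have $\core\le\E\sum_iv_i(t_i',O_i)$.

Call $i$ \emph{clean} if row $i$ has no mark. Let $F_i$ be the set of items that have no mark outside row $i$. Give $O_i\cap F_i$ to each clean bidder, and $T_i^*\setminus L_i$ to each other bidder. These sets are disjoint, and $T_i^*\setminus L_i$ is empty for a clean bidder. By subadditivity and the optimality of $T^*$,
\[
\sum_i\big[v_i(t_i,T_i^*\cap L_i)+v_i(t_i,T_i^*\setminus L_i)\big]\ge\sum_iv_i(t_i,T_i^*\setminus L_i)+\sum_{i\text{ clean}}v_i(t_i',O_i\cap F_i).
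\]
Cancel the common terms and condition on $t'$. Bidder $i$ is clean with probability at least $1/2$. Independently of this, $F_i$ contains each item independently with probability at least $1/2$. A uniformly random subset of $O_i$ has the same law as its complement, so monotonicity and subadditivity give $\E[v_i(t_i',O_i\cap F_i)\mid t']\ge v_i(t_i',O_i)/2$, as in~\cite{Feige}. The lemma follows.
\end{proof}

\begin{proof}[Proof of the rest of Theorem~\ref{thm:bound}]
Condition on $t_{-i}$ and apply Lemma~\ref{lem:conc} to the VCG prices $p_i$, evaluating the maximum at $T=T_i^*\cap L_i$. We have $p_i(T)\le p_i(T_i^*)$, and these sets $T$ are disjoint across bidders. Therefore
\[
\E\sum_iv_i(t_i,T_i^*\cap L_i)\le2\,\vcg+\sum_jb_j+2\sum_i\E\min\{\mu_i,ma_i\}+2\sum_ia_i .
\]
Now apply Lemma~\ref{lem:clean}.
\end{proof}

One sample suffices to collect $\med$, by the argument of~\cite{GK}. If $U,U'\ge0$ are i.i.d.\ with median $\mu$, then
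\begin{equation}\label{eq:fee}
\E\big[U'\,\ind[U'\le U]\big]\ge\tfrac12\E\min\{U,U'\}\ge\mu/8 .
\end{equation}
So the \emph{sampled fees} $f_i(t_{-i})=u_i(s_i,t_{-i})$, where $s_i\sim D_i$ is independent of $t$, satisfy $\E[\fee]\ge\med/8$.

\section{Learning Thresholds and Prices}\label{sec:prices}

It remains to collect $\thr+\tail$. The following notion of approximation covers both access models.

\begin{definition}
Tails $\hat G_{ij}$ of distributions with bounded support have \textbf{errors} $\eta_{ij}\ge0$ if, for all $x>0$,
\[
G_{ij}(x)\le2\hat G_{ij}(x)+\eta_{ij}\qquad\text{and}\qquad\hat G_{ij}(x)\le2G_{ij}(x)+\eta_{ij}.
\]
They are \textbf{accurate} if the errors sum to at most $1/16$ on every line. We write $\eta=\sum_{i,j}\eta_{ij}$.
\end{definition}

The learner does not need to know the errors. For empirical tails we control their sums rather than their maximum, and so avoid a logarithmic factor. The proof of the next lemma is in Appendix~\ref{app:prices}.

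\begin{lemma}\label{lem:emp}
If $N\ge C(\max\{n,m\}+\log\frac1\delta)$, then with probability $1-\delta$ the empirical tails of $N$ samples are accurate and satisfy $\eta\le C(nm+\log\frac1\delta)/N$. This does not require bounded values.
\end{lemma}

A \emph{plan} is a family of independent random prices $P_{ij}\in(0,\infty]$. The \emph{load} of a pair is $\E[G_{ij}(P_{ij})]$. The \emph{value} of the plan is $\sum_{i,j}\E[P_{ij}G_{ij}(P_{ij})]$, where infinite prices contribute zero. A plan is \emph{light} if its loads sum to at most $1/2$ on every line.

Let $\unif_K$ be the revenue of the RSPM that posts the single price $2^{-k}H$ on all pairs, with $k$ uniform in $[K]$. Part (a) below is the standard argument of~\cite{CHMS,CD}, and random powers of two are a standard pricing device (see, e.g.,~\cite{BBM}).

\begin{lemma}\label{lem:plan}
For every light plan:
(a) the RSPM with its prices earns at least a quarter of its value;
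(b) if values lie in $[0,H]$, then prices above $2^{-K}H$ contribute at most $16K\,\unif_K$ to its value.
\end{lemma}
\begin{proof}
Call a pair \emph{active} if $V_{ij}\ge P_{ij}$, and \emph{isolated} if no other pair in its row or column is active. A pair is isolated with probability at least $1/4$, independently of its own price and value. An active isolated pair results in a sale, which proves (a).

For (b), let $z=2^{-k}H$, and let $R_k$ be the contribution of prices in $(z,2z]$. The active isolated pairs with such prices form a matching of expected size at least $R_k/(8z)$ in the graph $\{(i,j):V_{ij}\ge z\}$. The RSPM with price $z$ sells a maximal matching of this graph, which is at least half as large. It thus earns at least $R_k/16$. Average over $k$.
\end{proof}

\begin{lemma}\label{lem:thr}
From accurate tails $\hat G_{ij}$ one can construct admissible thresholds and a light plan of value at least $\thr/32$. For empirical tails this takes polynomial time.
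\end{lemma}
\begin{proof}
Let $\hat V_{ij}$ have tail $\hat G_{ij}$. Choose $a,b\ge0$ minimizing the convex and coercive function
\[
\frac18\Big(\sum_ia_i+\sum_jb_j\Big)+\sum_{i,j}\E(\hat V_{ij}-a_i-b_j)^+ .
\]
The subdifferential of $z\mapsto\E(\hat V-z)^+$ is $[-\Pr[\hat V\ge z],-\Pr[\hat V>z]]$. So the optimality conditions give numbers
\[
q_{ij}\in\big[\Pr[\hat V_{ij}>\theta_{ij}],\ \Pr[\hat V_{ij}\ge\theta_{ij}]\big]
\]
that sum to at most $1/8$ on every line, with equality on each row with $a_i>0$ and each column with $b_j>0$. For empirical tails, $(a,b)$ and $q$ come from a polynomial-size linear program and its dual.

Taking $x\downarrow\theta_{ij}$ in the definition of the errors gives $\Pr[V_{ij}>\theta_{ij}]\le2q_{ij}+\eta_{ij}$. On any line these bounds sum to at most $5/16$. Hence the thresholds are admissible.

If $\theta_{ij}q_{ij}>0$, post $\theta_{ij}$ with probability $q_{ij}/\hat G_{ij}(\theta_{ij})$ and $\infty$ otherwise. The load then lies in $[(q_{ij}-\eta_{ij})/2,\ 2q_{ij}+\eta_{ij}]$. On all other pairs post $\infty$. This plan is light, and its value is at least
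\[
\frac12\sum_{i,j}(a_i+b_j)(q_{ij}-\eta_{ij})\ge\frac12\Big(\frac18-\frac1{16}\Big)\thr.\qedhere
\]
\end{proof}

By admissibility, \emph{every} plan with $P_{ij}>\theta_{ij}$ for all pairs is light. Above the thresholds, the pairs can therefore be priced separately.

\begin{lemma}\label{lem:post}
Let values lie in $[0,H]$ and let $K\ge1$ be an integer. From accurate tails one can construct admissible thresholds and a lottery over RSPMs whose revenue $\post_K$ satisfies
\[
\thr+\tail\le384K\,\post_K+5\cdot2^{-K}H\eta .
\]
For empirical tails this takes polynomial time.
\end{lemma}
\begin{proof}
Take the thresholds of Lemma~\ref{lem:thr}. The RSPM of its plan has revenue $R_1\ge\thr/128$.

Let $h=2^{-K}H$. Choose $z_{ij}\in(\theta_{ij},h]$ attaining at least half of the supremum of $z\hat G_{ij}(z)$ on this interval, or $z_{ij}=\infty$ if the interval is empty. For every $z$ in the interval,
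\[
zG_{ij}(z)\le4z_{ij}\hat G_{ij}(z_{ij})+h\eta_{ij}\le8z_{ij}G_{ij}(z_{ij})+5h\eta_{ij}.
\]
Let $R_2$ be the revenue of the RSPM with prices $z_{ij}$. Apply Lemma~\ref{lem:plan}(a) to these prices and Lemma~\ref{lem:plan}(b) to prices above $\max\{\theta_{ij},h\}$. This gives $\tail\le32R_2+5h\eta+16K\,\unif_K$. Run each of the three mechanisms with probability $1/3$.
\end{proof}

\section{Subadditive Valuations}\label{sec:subadditive}

We now state our main theorems and prove their upper bounds. The lower bounds are proved in Section~\ref{sec:lower}. By \emph{mixing} several mechanisms we mean running one of them uniformly at random.

\subsection{Sample Access to Bounded Distributions}

\begin{theorem}[Optimal Ratio for Every Sample Size]\label{thm:ratio}
Let $N\ge1$ and $\Delta=nm/\max\{N,n,m\}$.
\begin{itemize}
\item For every integer $K\ge1$, there is an $N$-sample learner with guarantee $(CK,\,2^{-K}\Delta)$ for subadditive bidders.
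\item Every $N$-sample learner with guarantee $(\alpha,\epsilon)$, even only for additive or only for unit-demand bidders, has $\epsilon\ge2^{-C\alpha}\Delta$.
\end{itemize}
Hence, for every $\epsilon>0$, the best ratio at additive loss $\epsilon H$ is $\Theta(\log(2+\Delta/\epsilon))$.
\end{theorem}
\begin{proof}[Proof of the upper bound]
Let $h=2^{-K}H$, and choose $C_1\ge1$ so that Lemma~\ref{lem:emp} applies with $\delta=1/2$ whenever $N\ge C_1\max\{n,m\}$.

Suppose $N$ is this large. Mix VCG, VCG with sampled fees, and the lottery of Lemma~\ref{lem:post} for the empirical tails. This lottery is well defined even if the tails are not accurate. With probability at least $1/2$ they are accurate and $\eta\le C\Delta$, in which case~\eqref{eq:main} gives
\[
\opt-16(\vcg+\med)-Ch\Delta\le CK\,\post_K .
\]
The left side is deterministic and $\post_K\ge0$, so the left side is at most $2CK\,\E[\post_K]$. Together with~\eqref{eq:fee}, this gives $\opt\le C(K\,\E[\rev]+h\Delta)$, where $\rev$ is the revenue of the mixture. Divide by $CK$.

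Now suppose $N<C_1\max\{n,m\}$, so that $\min\{n,m\}\le C_1\Delta$. Mix VCG, VCG with sampled fees, and the random uniform price. By Lemma~\ref{lem:plan}(b), every light plan has value at most $16K\,\unif_K+h\min\{n,m\}$. For the analysis only, take the thresholds of Lemma~\ref{lem:thr} with $\hat G=G$. Since $\tail$ is a supremum of values of light plans,
\[
\thr+\tail\le33\big(16K\,\unif_K+C_1h\Delta\big).
\]
Conclude by~\eqref{eq:main} and~\eqref{eq:fee} as before.
\end{proof}

\begin{theorem}[Optimal Sample Complexity]\label{thm:samples}
There is an absolute constant $c$ such that, for $\epsilon\le1$ and $\delta\le1/4$,
\[
O\Big(\frac{nm+\log(1/\delta)}{\epsilon}\Big)
\]
samples suffice to learn, with probability $1-\delta$, a mechanism with revenue at least $\opt/c-\epsilon H$ from subadditive bidders. Conversely, fix any ratio $\alpha\ge1$ and let $\epsilon\le2^{-C\alpha}$. Then $2^{-C\alpha}(nm+\log\frac1\delta)/\epsilon$ samples are necessary, even for additive or for unit-demand bidders.
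\end{theorem}
\begin{proof}[Proof of the upper bound]
Use the first learner above with $K=1$, and let the mechanism take its sampled fees from a uniformly random one of the $N$ samples. Then $\fee$ is an average of $N$ i.i.d.\ variables with mean at least $\med/8$. Each lies in $[0,\opt]$, since it is part of the revenue of a truthful mechanism. By Hoeffding's inequality, $\fee\ge\med/8-\opt/256$ with probability $1-\delta/2$. In that case $16\,\med\le128\,\fee+\opt/2$.

By Lemma~\ref{lem:emp}, with probability $1-\delta/2$ the tails are accurate and $\eta\le\epsilon$. When both events hold, \eqref{eq:main} and Lemma~\ref{lem:post} give $\opt\le C(\rev+\epsilon H)$.
\end{proof}

\subsection{Sample Access to Unbounded Distributions}\label{sec:unbounded}

The bound $H$ matters only because it limits what can be hidden in events too rare to be sampled. Define
\[
\hid(N)=\sum_{i,j}\sup\{xG_{ij}(x):G_{ij}(x)<1/N\}.
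\]

\begin{theorem}\label{thm:unbounded}
For $N\ge C_1\max\{n,m\}$ there is a learner with $2N$ samples such that, for subadditive bidders with arbitrary marginals, $\opt\le C(\E[\rev]+\hid(N))$.
\end{theorem}
\begin{proof}
Use the first $N$ samples for the thresholds and plan of Lemma~\ref{lem:thr}. Condition on their tails being accurate, which has probability at least $1/2$. Let $\tilde G_{ij}$ be the empirical tails of the other $N$ samples. Let $z_{ij}$ maximize $z\tilde G_{ij}(z)$ over $z>\theta_{ij}$, with $z_{ij}=\infty$ if no sample exceeds $\theta_{ij}$.

Daniels' theorem~\cite{Dan} states that the empirical distribution function $F_N$ of uniform samples satisfies $\Pr[\sup_qF_N(q)/q\ge\lambda]=1/\lambda$ for $\lambda\ge1$. By the quantile transform, $\tilde G_{ij}\le16G_{ij}$ everywhere with probability at least $15/16$.

Fix $z>\theta_{ij}$ with $G_{ij}(z)\ge1/N$. The binomial $N\tilde G_{ij}(z)$ has mean at least one. By the Paley--Zygmund inequality, it is at least half its mean with probability at least $1/8$. With probability at least $1/16$ both events hold, and then $z_{ij}G_{ij}(z_{ij})\ge zG_{ij}(z)/32$. Hence
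\[
\tail\le512\sum_{i,j}\E[z_{ij}G_{ij}(z_{ij})]+\hid(N).
\]
Mix the RSPMs of the two plans with VCG and with VCG with sampled fees. Apply Lemma~\ref{lem:plan}(a), \eqref{eq:main} and~\eqref{eq:fee}, and remove the conditioning as in Theorem~\ref{thm:ratio}.
\end{proof}

\begin{corollary}\label{cor:moment}
Fix $s>1$ and a sufficiently large constant $\alpha$, and assume only that $\E[V_{ij}^s]\le H^s$. For all sufficiently small $\epsilon$, the guarantee $(\alpha,\epsilon)$ has sample complexity $\Theta((nm/\epsilon)^{s/(s-1)})$.
\end{corollary}
\begin{proof}[Proof of the upper bound]
Markov's inequality gives $xG_{ij}(x)\le HG_{ij}(x)^{1-1/s}$. Hence $\hid(N)\le nmHN^{-(1-1/s)}$.
\end{proof}

\subsection{Direct Access to Approximate Distributions}

\begin{theorem}[Max-min Learning]\label{thm:maxmin}
Let $\xi\le1/(16\max\{n,m\})$ and $0<\epsilon\le1$. The best ratio attainable with additive loss $\epsilon H$ is
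\begin{itemize}
\item[(i)] $\Theta(\log(2+\xi nm/\epsilon))$ for scalar subadditive bidders, and also for constrained additive, additive or unit-demand bidders;
\item[(ii)] $\Theta(\log(2m+\xi nm/\epsilon))$ for subadditive bidders, and also for XOS bidders;
\item[(iii)] $O(\log(2+\xi nm/\epsilon))$ for $n\ge2$ subadditive bidders with i.i.d.\ valuations.
\end{itemize}
\end{theorem}
\begin{proof}[Proof of the upper bounds]
The given tails are accurate with $\eta_{ij}=\xi$. Take $K=\lceil\log(2+\xi nm/\epsilon)\rceil$ in Lemma~\ref{lem:post}, so that $\thr+\tail\le384K\,\post_K+5\epsilon H$. Mix this lottery with VCG and with VCG with entry fees. By~\eqref{eq:main}, it remains only to choose the fees.

(i) Fix $t_{-i}$. The event $\{u_i\ge x\}$ is upward closed in $t_i$, so each of its one-dimensional sections is a half-line. Replace $D_{ij}$ by $\hat D_{ij}$ one coordinate at a time, as in the hybrid argument of~\cite{CD}. The probability of the event changes by at most $m\xi\le1/16$ in total. Let $f_i$ be the largest $x$ with $\Pr_{\hat D_i}[u_i\ge x]\ge7/16$. Then $f_i\ge\mu_i$, and $f_i$ is accepted with probability at least $3/8$. Thus $\fee\ge3\,\med/8$.

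(ii) Let $f_i=2^ka_i$, with $k$ uniform in $\{0,\dots,\lfloor\log m\rfloor\}$. Put $\nu_i=\min\{\mu_i,ma_i\}$. If $\nu_i>a_i$, some choice of $k$ gives $f_i\in[\nu_i/2,\nu_i]$, and this fee is accepted with probability at least $1/2$. So $\sum_i\E\nu_i\le\thr+4\log(2m)\,\fee$. Use the last sentence of Theorem~\ref{thm:bound}.

(iii) Exclude bidder $n$, and use her report as the sample $s_i$ for every other bidder, in the spirit of~\cite{DRY}. She receives and pays nothing, so truthfulness is preserved, and~\eqref{eq:fee} applies. The optimum for $n-1$ bidders is at least $(1-1/n)\opt$, because the seller can simulate the least-paying bidder of any $n$-bidder mechanism.
\end{proof}

\section{XOS Valuations: Polynomial-Time Learning}\label{sec:xos}

For XOS bidders, VCG can be replaced by an ASPE. We assume the three standard oracles for sampled valuations. A value oracle returns the value of a set, a demand oracle returns a favorite set at given item prices, and an XOS oracle returns the supporting prices of a set.

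\begin{theorem}\label{thm:xos}
The following can be achieved by lotteries over RSPMs and ASPEs.
\begin{itemize}
\item For XOS bidders and $\epsilon\le1$: revenue $\opt/C-\epsilon H$ with probability $1-\delta$, in polynomial time, from $O((nm+\log\frac1\delta)/\epsilon+m\log\frac1\delta)$ samples.
\item For constrained additive bidders: the max-min guarantee of Theorem~\ref{thm:maxmin}(i).
\end{itemize}
\end{theorem}

We price each item at a fraction of its expected contribution to the core, following Feldman, Gravin and Lucier~\cite{FGL} and Cai and Zhao~\cite{CZ}. Our thresholds are known before any allocation rule is chosen, so these contributions can be estimated directly. With only $m$ samples, the total estimation error can already be charged to $\thr$ and to a fraction of the core. The proof is in Appendix~\ref{app:xos}.

\section{Lower Bounds}\label{sec:lower}

Cole and Roughgarden~\cite{CR} obtain single-item lower bounds by hiding information in the rare high values of many bidders. We hide an unknown \emph{scale} in every bidder-item pair. The next lemma says that no menu does well at many scales at once. We take $H=1$ unless stated otherwise.

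\begin{lemma}\label{lem:scales}
Let $x_k=2^{-k}x_0$ for $0\le k<K$, and let $w\ge0$. Suppose $\pi_k\in[0,1]$ and $p_k$ satisfy $\pi_kx_k-p_k+w\ge\max\{0,\pi_lx_k-p_l\}$ for all $k,l$. Then $\sum_kp_k^+/x_k\le4+4w/x_{K-1}$.
\end{lemma}
\begin{proof}
Let $\rho=1/(2^K-1)$, and let $X=x_k$ with probability $2^k\rho$. Then $z\Pr[X\ge z]\le2\rho x_0$ for all $z$. Lemma~\ref{lem:menu} gives $\rho x_0\sum_kp_k^+/x_k\le2w+4\rho x_0$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $N\ge0$, $Z\ge\max\{N,n,m\}$, $\alpha\ge1$ and $K=\lceil48\alpha\rceil$. Consider additive (or unit-demand) instances in which each value lies in $[0,1]$ and is nonzero with probability at most $1/Z$. If an $N$-sample learner satisfies $\E[\rev^+]\ge\opt/\alpha-\epsilon$ on all of them, then $\epsilon\ge4^{-K}nm/Z$.
\end{lemma}
\begin{proof}
Draw independent labels $X_{ij}$ distributed as $X$ above with $x_0=1$, so that $\E X_{ij}=K\rho$. Given the labels, let $V_{ij}=X_{ij}B_{ij}$, where the $B_{ij}$ are independent Bernoulli variables with mean $q=1/(KZ)$. The plan $P_{ij}=X_{ij}$ is light. So, averaging over the labels, $\E[\opt]\ge nmqK\rho/4$.

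We now bound the positive parts of the interim payments in the learned mechanism. Call a pair \emph{unseen} if its value is zero in all samples. A bidder whose values are all zero pays at most zero.

Suppose that $j$ is the only item with nonzero value for $i$, and that $(i,j)$ is unseen. This event has probability at most $q$ and is independent of the labels. Condition on it, on the Bernoulli variables of the samples, on the learner's coins, and on all labels other than $X_{ij}$. Then neither the mechanism nor $D_{-i}$ depends on $X_{ij}$. The same interim menu must therefore be truthful for each of the $K$ possible values of $X_{ij}$. Lemma~\ref{lem:scales} with $w=0$ bounds the conditional expectation of the positive part of the payment by $4\rho$. Such events contribute at most $4nmq\rho$ in total.

In all remaining cases, bound the payment by $\sum_jX_{ij}B_{ij}$. The term $X_{ij}$ is counted only if $B_{ij}=1$ and, in addition, either $(i,j)$ was seen or row $i$ has another nonzero value. This event is independent of $X_{ij}$ and has probability at most $q\cdot(N+m)q\le2q/K$. These cases contribute at most $2nmq\rho$.

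Hence $6nmq\rho\ge nmqK\rho/(4\alpha)-\epsilon$, and so $\epsilon\ge6nmq\rho\ge4^{-K}nm/Z$.
\end{proof}

\begin{proof}[Lower bounds in Theorem~\ref{thm:ratio} and Corollary~\ref{cor:moment}]
For the theorem, take $Z=\max\{N,n,m\}$. For the corollary, also multiply all values by $Z^{1/s}$, which keeps the $s$-th moments at most one. This gives $Z^{1-1/s}\ge4^{-K}nm/\epsilon$. If $\epsilon<4^{-K}$, then $Z>nm$, and therefore $Z=N$.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:samples}]
A learner that succeeds with probability at least $1/2$ has $\E[\rev^+]\ge\opt/(2\alpha)-\epsilon/2$. Lemma~\ref{lem:lower} gives $\Delta\le2^{O(\alpha)}\epsilon<1$. Hence $\Delta=nm/N$ and $N\ge2^{-O(\alpha)}nm/\epsilon$.

For the dependence on $\delta$, let $K=\lceil16\alpha\rceil$ and $q=\alpha2^{K+1}\epsilon\le1/2$. In instance $k\in\{0,\dots,K-1\}$, the value $V_{11}$ equals $x_k=2^{-k}$ with probability $q$ and is zero otherwise. All other values are zero, so $\opt=qx_k$.

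With probability $(1-q)^N$ all samples are zero, and the law of the output is then the same for every $k$. By Lemma~\ref{lem:scales}, some $k$ has $\E[p_k^+/x_k]\le1/(4\alpha)$ under this law. With conditional probability at least $1/2$, the revenue on instance $k$ is then at most $qx_k/(2\alpha)<\opt/\alpha-\epsilon$. So $\delta\ge e^{-2qN}/2$, that is, $N\ge\ln(1/(2\delta))/(2q)$.
\end{proof}

\begin{proof}[Lower bounds in Theorem~\ref{thm:maxmin}]
If $\xi>0$, let $\hat D$ be the point mass at zero and apply Lemma~\ref{lem:lower} with $N=0$ and $Z=1/\xi$. This gives $\alpha=\Omega(\log(2+\xi nm/\epsilon))$ in (i) and (ii). For $\xi=0$ this bound is trivial.

It remains to show $\alpha=\Omega(\log m)$ in (ii). Let $K=1+\lfloor\frac12\log m\rfloor$ and $x_k=2^{-k}m\ge\sqrt m$ for $0\le k<K$. In instance $k$, bidder 1 has the deterministic XOS valuation
\[
v(S)=\max\{\ind[S\ne\emptyset],\ x_k|S|/m\},
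\]
and all other bidders have value zero. Here $\opt=x_k$. Every single item is worth exactly $1$ to bidder 1 in every instance, so one input $\hat D$ is consistent with all of them.

Let $\pi_k$ be the expected fraction of the items that she receives in instance $k$. She values her own lottery at most $1+\pi_kx_k$, and the lottery of instance $l$ at least $\pi_lx_k$. By Lemma~\ref{lem:scales} with $w=1$, some instance has expected revenue at most $8x_k/K$. Since $\epsilon\le1$, we get $1/\alpha\le8/K+1/\sqrt m$.
\end{proof}

Finally, the constant ratio in our theorems cannot be brought close to one. The construction adapts an idea of Dughmi, Han and Nisan~\cite{DHN} for correlated items, and uses exponentially many clauses. See Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:exp}
For one bidder who is XOS over independent items, the guarantee $(1.1,\,0.01)$ requires $2^{\Omega(m)}$ samples.
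\end{proposition}

\appendix

\section{Missing Details from Section~\ref{sec:prices}}\label{app:prices}

\begin{proof}[Proof of Lemma~\ref{lem:emp}]
Let $\eta_{ij}$ be the smallest valid error for the pair $(i,j)$. These variables are independent. Fix a pair, and represent its samples as $\sup\{x:G_{ij}(x)\ge U_l\}$ for i.i.d.\ uniform $U_1,\dots,U_N$. Then $N\hat G_{ij}(x)$ is the number of $l$ with $U_l\le G_{ij}(x)$.

Let $B_k$ be the number of $l$ with $U_l\le k/N$. Rounding $G_{ij}(x)$ up or down to a multiple of $1/N$ gives
\[
N\eta_{ij}\le2+\max_{0\le k\le N}\max\{B_k-2k,\ k-2B_k\}.
\]
We have $\E e^{\lambda B_k}\le\exp(k(e^\lambda-1))$. Taking $\lambda=1/2$ and $\lambda=-1$ shows that $\E e^{(B_k-2k)/2}$ and $\E e^{(k-2B_k)/2}$ are both at most $e^{-k/8}$. Hence
\[
\E e^{N\eta_{ij}/2}\le2e\sum_{k\ge0}e^{-k/8}\le e^4 .
\]
By independence and Markov's inequality, for every set $J$ of pairs,
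\[
\Pr\Big[\sum_{(i,j)\in J}\eta_{ij}>\frac{8|J|+2\ln(1/\gamma)}N\Big]\le\gamma .
\]
Apply this to the $n+m$ lines and to the set of all pairs, with $\gamma=\delta/(n+m+1)$.
\end{proof}

\section{Missing Details from Section~\ref{sec:xos}}\label{app:xos}

Fix thresholds and a product distribution $D'$ of XOS types. For each profile $s$, let $(O_i(s))_i$ be an allocation with $O_i(s)\subseteq L_i(s_i)$. Let $w_j(s)$ be the supporting price of $j$ in the bundle that contains it, or zero if $j$ is unallocated. Set $Q_j=\E_{s\sim D'}[w_j(s)]$. Given item prices $p_j$, let
\[
u_i(s_i,S)=\max_{T\subseteq S}\Big[v_i(s_i,T)-\sum_{j\in T}p_j\Big],
\]
and let $\mu_i'(S)$ be its median under $D_i'$.

\begin{lemma}\label{lem:aspe}
Run any fixed ASPE with item prices $p_j$ on $t\sim D$. Let $S_i$ be the set available to $i$, and let $I$ be the expected revenue from item prices. Then
\[
\sum_j\min\{p_j,\ Q_j-2p_j\}\le I+2\sum_i\E[\mu_i'(S_i)]+2\,\thr .
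\]
\end{lemma}
\begin{proof}
Draw $s\sim D'$ independently of $t$. Given $t$, apply Lemma~\ref{lem:conc} to $s_i$, with $p(T)=\sum_{j\in T}p_j$ for $T\subseteq S_i$ and $p(T)=\infty$ otherwise. Evaluate the maximum at $T=\{j\in O_i(s)\cap S_i:w_j(s)\ge2p_j\}$, whose value is at least $\sum_{j\in T}w_j(s)$.

These sets are disjoint across bidders, and every $S_i$ contains all items that remain unsold. Summing over $i$ gives
\[
\sum_j\Pr[j\text{ unsold}]\,(Q_j-2p_j)\le2\sum_i\E[\mu_i'(S_i)]+2\,\thr .
\]
Add $I=\sum_j\Pr[j\text{ sold}]\,p_j$ to both sides.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:xos}]
\emph{Sample access.} With probability $1-\delta/2$, a first batch of $O((nm+\log\frac1\delta)/\epsilon)$ samples gives accurate tails with $\eta\le\epsilon$. Fix the resulting thresholds and the lottery of Lemma~\ref{lem:post} with $K=1$.

The valuations $S\mapsto v_i(s_i,S\cap L_i)$ are XOS. Their oracles are simulated by deleting high items, or by pricing them above $H$. Dobzinski, Nisan and Schapira~\cite{DNS} give a polynomial-time algorithm that uses demand and XOS queries and obtains half of the optimal welfare for XOS bidders. Let $O(s)$ be its output with high items discarded, and take $D'=D$. Then $\sum_jQ_j\ge\core/2$.

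Let $\hat Q_j$ be the average of $w_j$ over $m$ fresh samples. Since $0\le w_j\le M_j:=b_j+\max_ia_i$,
\[
\E|\hat Q_j-Q_j|\le\sqrt{Q_jM_j/m}\le Q_j/4+M_j/m,\qquad\text{and}\qquad\sum_jM_j/m\le\thr .
\]
Set $p_j=\hat Q_j/3$, so that $\min\{p_j,Q_j-2p_j\}\ge Q_j/3-\frac23|\hat Q_j-Q_j|$. With one more sample $s'$, set the fees $f_i(S)=u_i(s_i',S)$.

Given the prices, $S_i$ is independent of $(t_i,s_i')$. By~\eqref{eq:fee}, the expected fees are at least $\frac18\sum_i\E[\mu_i'(S_i)]$. Let $R$ be the revenue of this ASPE, averaged over its $m+1$ samples. Lemma~\ref{lem:aspe} gives
\[
\frac16\sum_jQ_j-\frac23\thr\le16R+2\,\thr,\qquad\text{so}\qquad\core\le192R+32\,\thr .
\]
Repeat the construction $O(\log\frac1\delta)$ times and mix the resulting ASPEs. Each has revenue in $[0,\opt]$. By Hoeffding's inequality, the mixture has revenue $R'\ge R-\opt/768$ with probability $1-\delta/2$. Theorem~\ref{thm:bound} then gives $\opt/2\le3\,\tail+64\,\thr+384R'$. Mixing with the lottery of Lemma~\ref{lem:post} proves the first claim.

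\emph{Direct access.} Take the thresholds and lottery used in Theorem~\ref{thm:maxmin}. Let $D'=\hat D$, and let $O(s)$ be an optimal allocation of low items. Then $\sum_jQ_j$ is the core under $\hat D$, which we denote by $\widehat{\core}$. Use $p_j=Q_j/3$ and $f_i(S)=\mu_i'(S)$. By the hybrid argument, each fee is accepted with probability at least $7/16$. By Lemma~\ref{lem:aspe}, the revenue $R$ of this ASPE satisfies $\widehat{\core}/3\le5R+2\,\thr$.

For constrained additive bidders, the optimal welfare from low items is $1$-Lipschitz in each of the variables $V_{ij}\ind[V_{ij}\le\theta_{ij}]$. Under $D$ and $\hat D$, such a variable lies in $[0,\theta_{ij}]$, and its two laws are within Kolmogorov distance $2\xi$. Coupling by quantiles gives
\[
\core\le\widehat{\core}+2\xi\sum_{i,j}(a_i+b_j)\le\widehat{\core}+\thr/8 .
\]
Theorem~\ref{thm:bound} and Lemma~\ref{lem:post} complete the proof.
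\end{proof}

\section{Missing Details from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Let $m$ be large and $\ell=\lfloor m/8\rfloor$. The Gilbert--Varshamov argument gives a family $\mathcal F$ of $2^{\Omega(m)}$ subsets of $[m-1]$, each of size $\ell$, with pairwise intersections at most $\ell/2$.

There is one clause for each $(F,y)\in\mathcal F\times\{1,2\}$. Each item $j<m$ has the deterministic entry $y\ind[j\in F]/\ell$ in clause $(F,y)$. Item $m$ has entry $2$ in one clause $(F,y)$, which is its type, and entry $0$ in all others. Only item $m$ is random, so the items are independent, and $H=2$. A set $S\ni m$ is worth $2+y|S\cap F|/\ell$. A set $S\not\ni m$ has a value that is at most $2$ and does not depend on the type.

Choose independent uniform labels $y(F)\in\{1,2\}$. In the resulting instance, the type is $(F,y(F))$ for a uniform $F\in\mathcal F$. The menu offering $F\cup\{m\}$ at price $2+y(F)$ gives each type utility zero for her own option and at most zero for the others. So $\E[\opt]\ge7/2$.

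If the bidder's set $F$ does not occur in the samples, the learned mechanism is independent of $y(F)$ and must be truthful for both labels. Let $v_1,v_2$ be the two valuations, $p_1,p_2$ their payments, and $\sigma$ the lottery assigned to label $1$. Then $p_1\le v_1(\sigma)$ and $p_2\le4-v_2(\sigma)+p_1$. Since $2v_1(S)-v_2(S)\le2$ for every $S$, we get $(p_1+p_2)/2\le3$.

Payments never exceed $4$, so the expected revenue is at most $3+N/|\mathcal F|$. The guarantee requires at least $3.5/1.1-0.02>3.1$. Hence $N\ge|\mathcal F|/10$.
\end{proof}

\end{document}
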